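\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\dT}{d_{\mathrm{T}}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cK}{\mathcal{K}}

\title{Computing Petz-Augustin Means\\ in Time Polylogarithmic in the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Petz-Augustin mean of order $\alpha$ minimizes a weighted sum of Petz-R\'enyi divergences from $n$ quantum states of dimension $d$.
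For $\alpha>1$, the fixed-point iteration of Chu, Tseng, and Li has error $O((1-1/\alpha)^T)$ after $T$ iterations, with $O(nd^3)$ time for initialization and $O(nd^2+d^3)$ time per iteration. Its running time therefore grows linearly with $\alpha$.
We give a randomized algorithm with the same two costs, up to polylogarithmic factors, whose error in the same metric is at most $2^{-(T-T_0)}$ for $T\geq T_0$, where $T_0=\Ot(\min\{\alpha,(1+\Gamma)d\})$.
The parameter $\Gamma$ measures near-dependence among the eigenvectors of the states. It is independent of $\alpha$, is $O(b+\log d)$ for $b$-bit eigenvectors, and is logarithmic after a small random perturbation.

With a cutting-plane warm start, the running time is polylogarithmic in $\alpha$ on every instance.
If $n\leq d$, or if $\Gamma$ is polylogarithmic, inverse-polynomial accuracy takes $\Ot(nd^3)$ time in total, essentially the cost of diagonalizing the input.
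The main ingredient is a bound on how far the rescaled dual solution moves when the order is doubled.
\end{abstract}

\section{Introduction}
Let $\mathcal{D}_d$ be the set of positive semi-definite matrices in $\mathbb{C}^{d\times d}$ of trace one.
Given $A_1,\dots,A_n\in\mathcal{D}_d$, positive weights $w[1],\dots,w[n]$ summing to one, and an order $\alpha>1$, our goal is to compute the Petz-Augustin mean
\begin{equation}\label{eq:problem}
Q_\star=\argmin_{Q\in\mathcal{D}_d}F(Q),\qquad
F(Q)\coloneqq\frac{1}{\alpha-1}\sum_{j=1}^n w[j]\log\Tr\left[A_j^\alpha Q^{1-\alpha}\right].
\end{equation}
After restricting to a subspace, we may assume that $\sum_jA_j$ is positive definite. Then $F(Q)=+\infty$ for singular $Q$, and $Q_\star$ is unique and positive definite \cite{CTL25}.

\paragraph{Motivation.}
The minimum in \eqref{eq:problem} is a R\'enyi version of the mutual information of a classical-quantum channel.
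For commuting states, $Q_\star$ is the vector of equilibrium prices of a Fisher market with elasticity $\alpha$ \cite{CTL25}, so large orders describe markets with nearly linear utilities.

Chu, Tseng, and Li \cite[Theorem 5.1]{CTL25} proved that the iteration
\begin{equation}\label{eq:CTL}
Q_{t+1}=\Bigg(\sum_{j=1}^n w[j]\frac{A_j^\alpha}{\Tr[A_j^\alpha Q_t^{1-\alpha}]}\Bigg)^{1/\alpha}
\end{equation}
converges at the rate $O(|1-1/\alpha|^T)$ for $\alpha\in(1/2,1)\cup(1,\infty)$.
Their analysis is tight for $\alpha>1$. For two orthogonal pure qubit states with equal weights and a diagonal $Q_1$, each iteration multiplies the log-ratio of the diagonal entries by exactly $1-1/\alpha$.
Thus \eqref{eq:CTL} needs on the order of $\alpha$ iterations per digit when $\alpha$ is large.
Newton's method is the natural remedy, but $F$ need not be convex for $\alpha>2$, and forming a Hessian costs far more than an iteration of \eqref{eq:CTL}.

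\paragraph{Our Contributions.}
Throughout, $\Ot$ hides factors polylogarithmic in $\alpha$, $d$, and $1/\min_jw[j]$.
\begin{itemize}
\item In Section~\ref{sec:alg}, we give an iteration rule whose error bound halves in every iteration after the first $\Ot(\min\{\alpha,(1+\Gamma)d\})$, for every $\alpha>1$. The error measures are those of \cite{CTL25}, and an iteration takes $\Ot(nd^2+d^3)$ expected time. The parameter $\Gamma$ is defined and bounded in Section~\ref{sec:Gamma}.
\item In Section~\ref{sec:total}, we deduce that error $\epsilon$ is reached in expected time
\[
\Ot\left(nd^3+\min\{\Gamma nd^3,\ n^2d^2+n^3\}+(nd^2+d^3)\log(1/\epsilon)\right).
\]
For fixed states and weights, the dependence on $\alpha$ drops from linear to polylogarithmic.
\end{itemize}
The gain is for large orders. We do not treat $\alpha<1$, and for $\alpha\in(1,2]$ the rule \eqref{eq:CTL} already contracts by $1/2$ or better.

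\paragraph{Key Ideas.}
\begin{itemize}
\item We minimize a convex dual objective whose Hessian is diagonally dominant. Adding the absolute values of the gradient to the diagonal gives a Newton step of bounded $\ell_\infty$-norm. The number of steps is then nearly linear in the $\ell_\infty$-distance to the minimizer.
\item That distance can be of order $\alpha$. We therefore solve the problems of orders $2,4,8,\dots,\alpha$ in turn, and prove that each rescaled solution is within $\Ot((1+\Gamma)d)$ of the next.
\item The Hessian is never formed. We build a sparse preconditioner for it from random low-rank sketches of the states.
\end{itemize}

\section{Related Work}
\subsection{Augustin Mean}
\paragraph{Commuting Case.}
Tsai et al.\ \cite{TWCL24} proved a linear rate for Augustin's iteration when $\alpha\in(1/2,1)\cup(1,3/2)$, and Wang et al.\ \cite{WTCL24} obtained an $O(1/T)$ rate for all orders.
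The framework of Chu and Li \cite{CL26} recovers the rate $(1-1/\alpha)^T$ for $\alpha>1$.
The commuting problem can also be cast as a flow problem with separable convex costs, a class with almost-linear time solvers \cite{CKL22}. Our interest is in non-commuting states.

\paragraph{Quantum Case.}
The closest work is \cite{CTL25}. Its rate, which is used again in \cite{CTL26}, is the best published guarantee for $\alpha>1$ that we know of.
Our dual objective is that of Cheng and Nakibo\u{g}lu \cite{CN24}, after a change of variables and removal of an outer logarithm.
The self-concordant barriers of Fawzi and Saunderson \cite{FS23} apply to Petz-R\'enyi divergences of order at most $2$.

\subsection{Newton Methods for Scaling Problems}
Cohen et al.\ \cite{CMTV17} and Allen-Zhu et al.\ \cite{ALOW17} solved matrix scaling by Newton steps constrained to an $\ell_\infty$-ball. Jambulapati, Li, and Tian \cite{JLT25} extended this approach to Forster transforms, as we discuss in Section~\ref{sec:Forster}.
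We take from \cite{CMTV17} the idea of confining the iterates with an exponential regularizer.
Our step is a coordinate-wise variant of the gradient-regularized Newton step analyzed by Doikov \cite{Doi23}.
Doubling the order is analogous to cost scaling for network flows \cite{GT90}.

\section{Preliminaries}
\subsection{Notations}
We write $v[j]$ for the coordinates of a vector $v$, $\one$ for the all-ones vector, and $\Diag(v)$ for the diagonal matrix with diagonal $v$.
Functions and inequalities act coordinate-wise on vectors. For Hermitian matrices, $U\leq V$ means that $V-U$ is positive semi-definite.
Set
\[
\wmin\coloneqq\min_jw[j],\qquad L\coloneqq\log(4\alpha d/\wmin).
\]
Note that $\log n\leq L$. The constants in $O(\cdot)$ are absolute, and $\Ot(\cdot)$ hides a polynomial in $L$.
As in \cite{CTL25}, time counts exact operations on real numbers, and an eigendecomposition costs $O(d^3)$. Drawing a uniform or Gaussian variable costs $O(1)$.

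\subsection{Thompson Metric}
For positive definite $U$ and $V$, the Thompson metric $\dT(U,V)$ is the least $r\geq0$ with $e^{-r}U\leq V\leq e^rU$.
We measure the error of a positive definite $Q\in\mathcal{D}_d$ by
\[
\mathrm{err}(Q)\coloneqq\frac{1}{\alpha-1}\dT\left(Q_\star^{1-\alpha},Q^{1-\alpha}\right).
\]
It is immediate from \eqref{eq:problem} that $F(Q)-F(Q_\star)\leq\mathrm{err}(Q)$.
We use without comment that $U\mapsto U^r$ preserves the matrix order for $r\in[0,1]$ and reverses it for $r\in[-1,0]$.

\subsection{Diagonally Dominant Matrices}
Call a real symmetric matrix \emph{dominant} if its off-diagonal entries are nonpositive and its row sums are positive. Such a matrix is positive definite.

\begin{lemma}[Maximum Principle]\label{lem:max}
If $M$ is dominant and $|y|\leq cM\one$ for a scalar $c$, then $\norm{M^{-1}y}_\infty\leq c$.
\end{lemma}
\begin{proof}
Let $z=M^{-1}y$ and let $j$ maximize $|z[j]|$. Then $|y[j]|\geq(M\one)[j]\,|z[j]|$.
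\end{proof}

\subsection{A Condition Measure}\label{sec:Gamma}
Fix eigendecompositions $A_j=\sum_i\lambda_{j,i}v_{j,i}v_{j,i}^*$, keeping only the positive eigenvalues $\lambda_{j,1}\geq\lambda_{j,2}\geq\cdots$.
A \emph{basis} is a set $B$ of $d$ pairs $(j,i)$ such that the matrix $V_B$ with the corresponding unit columns $v_{j,i}$ is invertible.
For $u\in\mathbb{R}^n$, a basis is \emph{$u$-maximal} if it maximizes $\sum_{(j,i)\in B}(u[j]+\log\lambda_{j,i})$ among all bases.

\begin{definition}
The condition measure of the states is
\[
\Gamma\coloneqq\max_{u\in\mathbb{R}^n}\ \min_{B\text{ $u$-maximal}}\ \frac1d\log\frac{1}{|\det V_B|^2}.
\]
\end{definition}
We have $0\leq\Gamma<\infty$, and $\Gamma$ depends on neither $\alpha$ nor $w$. Exactly dependent sets of eigenvectors do not enter the definition. The algorithm does not need to know $\Gamma$.

\begin{lemma}\label{lem:Gamma}
The following hold for arbitrary eigenvalues.
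\begin{enumerate}
\item[(a)] If the $v_{j,i}$ belong to a common orthonormal basis, then $\Gamma=0$.
\item[(b)] Suppose each $v_{j,i}$ is proportional to a vector whose entries have integer real and imaginary parts of magnitude at most $2^b$. Then $\Gamma\leq\log(2d\cdot4^b)$.
\item[(c)] Let $\sigma,\delta\in(0,1)$ and $\norm{a_{j,i}}_2\leq1$, and let the $\xi_{j,i}$ be independent standard complex Gaussian vectors, at least $d$ in total. Suppose that, for each $j$, the sequence $(v_{j,i})_i$ is the Gram-Schmidt orthonormalization of $(a_{j,i}+\sigma\xi_{j,i})_i$. Then $\Gamma=O(\log(2nd/(\sigma\delta)))$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:Gamma}. Taking $a_{j,i}=0$ in (c) covers Haar-random eigenvectors.

\section{Connection with Forster Transforms}\label{sec:Forster}
\subsection{Forster Transforms and the Algorithm of Jambulapati, Li, and Tian}
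For an order $\beta\in[1,\alpha]$ and $x\in\mathbb{R}^n$, write $p=1/\beta$ and define
\begin{equation}\label{eq:dual}
Y_j\coloneqq e^{x[j]}A_j^\beta,\qquad S\coloneqq\sum_{j=1}^nY_j,\qquad
f_\beta(x)\coloneqq\beta\Tr[S^p]-\inner{w}{x}.
\end{equation}
We call $f_\beta$ the dual objective.
If all states are pure, then $S$ does not depend on $\beta$, and $\beta\Tr[S^p]-\beta d\to\log\det S$ as $\beta\to\infty$.
Minimizing $\log\det S$ minus a linear function is the problem of computing a Forster transform.
Jambulapati, Li, and Tian \cite{JLT25} use that its Hessian is a graph Laplacian, prove that this Hessian is stable on $\ell_\infty$-balls, and sparsify it through matrix-vector products.
The number of their Newton steps is nearly linear in the $\ell_\infty$-norm of the minimizer.

\subsection{Challenges in Generalizing the Algorithm}
Two obstacles prevent a direct application to $f_\alpha$.
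\begin{itemize}
\item The minimizer is far away. For orthogonal pure states it equals $\alpha\log w$, so the resulting bound is again linear in $\alpha$. A path-following method with short steps in $\beta$ is too expensive, because each new $\beta$ requires $O(nd^3)$ time to recompute the powers $A_j^\beta$.
\item The sparsifier in \cite[Theorem 2]{JLT25} loses a subpolynomial factor in the condition number. Here that factor would be $\alpha^{o(1)}$ and not a power of $\log\alpha$.
\end{itemize}
Lemma~\ref{lem:prox} addresses the first obstacle by showing that $\lceil\log_2\alpha\rceil$ orders suffice. Lemma~\ref{lem:solve} addresses the second by sampling entries of a sketched Hessian directly.

\section{Computing Petz-Augustin Mean}\label{sec:alg}
\subsection{Iteration Rule}\label{sec:rule}
\begin{definition}\label{def:step}
Let $\phi$ be a smooth function on $\mathbb{R}^n$, $g=\nabla\phi(x)$, and $M=\nabla^2\phi(x)+8\Diag(|g|)$.
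A \emph{step for $\phi$} replaces $x$ by $x+z$, where $z$ is any vector with
\[
\norm{z}_\infty\leq\tfrac14,\qquad
\norm{Mz+g}_1\leq\tfrac18\norm{g}_1,\qquad
-\inner{g}{z}\geq\tfrac9{10}\inner{z}{Mz}.
\]
\end{definition}
If $\nabla^2\phi(x)$ is dominant, then $M\one\geq8|g|$, so $\norm{M^{-1}g}_\infty\leq1/8$ by Lemma~\ref{lem:max}.
Hence $z=-M^{-1}g$ qualifies, with room for an inexact solution.

Let $\tau\coloneqq\wmin/(2000\alpha)$ and $\mu\coloneqq\tau/(12n)$. Starting from $\beta=1$ and $x=\log w$, the rule has two phases.
\begin{itemize}
\item \emph{Phase 1.} While $\beta<\alpha$, do the following.
\begin{enumerate}
\item Set $\beta'=\min\{2\beta,\alpha\}$ and $\bar x=(\beta'/\beta)x$. Replace $\beta$ by $\beta'$.
\item For $R=1,2,4,\dots$, run a \emph{trial}: set $x=\bar x$ and take steps for
\begin{equation}\label{eq:phi}
\phi(x)=f_\beta(x)+\mu\sum_{j=1}^n\cosh\left(\frac{x[j]-\bar x[j]}{R}\right)
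\end{equation}
until $\norm{\nabla\phi(x)}_1\leq\mu/R$. Stop after the first trial that ends with $\norm{\nabla f_\beta(x)}_1\leq\tau$.
\end{enumerate}
\item \emph{Phase 2.} Take steps for $f_\alpha$ repeatedly.
\end{itemize}
Each step is one iteration. After the $t^{\text{th}}$ iteration, the rule outputs $Q_{t+1}=S^p/\Tr[S^p]$ for the current $x$ and $\beta$.

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:main}
Let $\alpha>1$. There is an integer
\[
T_0=O\left(L^3\min\{\alpha,\ d(\Gamma+L)\log(2\alpha)\}\right)
\]
such that, for every choice of steps and all $T\geq T_0$, the outputs of the rule in Section~\ref{sec:rule} satisfy
\[
F(Q_{T+1})-F(Q_\star)
\leq\frac{1}{\alpha-1}\dT\left(Q_\star^{1-\alpha},Q_{T+1}^{1-\alpha}\right)
\leq2^{-(T-T_0)}.
\]
The rule can be implemented with a one-time cost of $\Ot(nd^3)$ and an expected time of $\Ot(nd^2+d^3)$ per iteration.
\end{theorem}

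\paragraph{Roadmap.}
The theorem is proved in Section~\ref{sec:proof} from the following facts.
\begin{itemize}
\item The Hessian of $f_\beta$ is dominant and stable, and a small gradient certifies a small error (Section~\ref{sec:dual}).
\item A step shrinks the gradient or decreases the objective by a comparable amount (Section~\ref{sec:step}).
\item Minimizers of consecutive orders are close after rescaling (Section~\ref{sec:prox}), so Phase 1 is short (Section~\ref{sec:stage}).
\item A step is cheap to compute (Section~\ref{sec:cost}).
\end{itemize}

\subsubsection{Properties of the Dual Objective}\label{sec:dual}
Let $\beta\in(1,\alpha]$. There is a constant $c_p>0$ with $S^{p-1}=c_p\int_0^\infty t^{p-1}(S+tI)^{-1}\,dt$.
The derivative of $S\mapsto S^{p-1}$ is therefore $-\cK$, where
\[
\cK(X)\coloneqq c_p\int_0^\infty t^{p-1}(S+tI)^{-1}X(S+tI)^{-1}\,dt.
\]
The map $\cK$ is self-adjoint and order-preserving, and $\cK(X)=(1-p)S^{p-2}X$ if $X$ commutes with $S$.
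Letting $t\downarrow0$ in $(S+tI)^{p-1}\leq(Y+tI)^{p-1}$ shows that
\begin{equation}\label{eq:basic}
\Tr[YS^{p-1}]\leq\Tr[Y^p]\qquad\text{whenever }0\leq Y\leq S.
\end{equation}

\begin{lemma}\label{lem:hess}
Let $\rho[j]\coloneqq\Tr[Y_jS^{p-1}]$ and $K_{ij}\coloneqq\Tr[Y_i\cK(Y_j)]$.
\begin{enumerate}
\item[(a)] $\nabla f_\beta(x)=\rho-w$ and $0<\rho\leq\exp(px)$.
\item[(b)] $\nabla^2f_\beta(x)=\Diag(\rho)-K$. This matrix is dominant, with row sums $p\rho$.
\item[(c)] $\nabla^2f_\beta(x+y)\leq e^{2\norm{y}_\infty}\nabla^2f_\beta(x)$ for all $x,y\in\mathbb{R}^n$.
\end{enumerate}
\end{lemma}
Part (c) is the counterpart for $f_\beta$ of the stability bound in \cite[Section 3.1]{JLT25}.
\begin{proof}
The formulas follow by differentiation, and the bound on $\rho$ is \eqref{eq:basic}.
The matrix $K$ is symmetric with nonnegative entries, and $\cK(S)=(1-p)S^{p-1}$ gives $K\one=(1-p)\rho$. This proves (a) and (b).

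For (c), fix $z\in\mathbb{R}^n$ and put $S_m=\sum_jz[j]^mY_j$ and $W=S+tI$. Then
\[
\inner{z}{\nabla^2f_\beta(x)z}=c_p\int_0^\infty t^{p-1}\Tr\left[W^{-1}(S_2-S_1W^{-1}S_1)\right]dt.
\]
For every $X\in\mathbb{C}^{d\times d}$, completing the square gives
\[
E(X)\coloneqq tX^*X+\sum_j(z[j]I-X)^*Y_j(z[j]I-X)\ \geq\ S_2-S_1W^{-1}S_1,
\]
with equality at $X=W^{-1}S_1$. So the trace in the integral equals $\min_X\Tr[W^{-1}E(X)]$.
Replacing $x$ by $x+y$ increases each of the positive semi-definite matrices $W^{-1}$ and $E(X)$ by a factor of at most $e^{\norm{y}_\infty}$.
\end{proof}

\begin{lemma}\label{lem:min}
The function $f_\beta$ has a unique minimizer $x_\star(\beta)$, at which $S^p$ is the Petz-Augustin mean of order $\beta$. Moreover:
\begin{enumerate}
\item[(a)] $\beta\log w\leq x_\star(\beta)\leq0$.
\item[(b)] Let $y=x-x_\star(\beta)$. If $y[j]=\norm{y}_\infty$, then $\rho[j]\geq e^{p\norm{y}_\infty}w[j]$. If $y[j]=-\norm{y}_\infty$, then $\rho[j]\leq e^{-p\norm{y}_\infty}w[j]$.
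\item[(c)] If $\gamma\coloneqq\norm{\nabla f_\beta(x)}_1\leq\wmin/2$, then $\norm{x-x_\star(\beta)}_\infty\leq2\beta\gamma/\wmin$. If also $\beta=\alpha$, then $\mathrm{err}(S^p/\Tr[S^p])\leq4\gamma/\wmin$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite[Lemma 5.3]{CTL25}, the mean $Q$ of order $\beta$ satisfies $Q^\beta=\sum_jw[j]A_j^\beta/\Tr[A_j^\beta Q^{1-\beta}]$.
Choosing $e^{x[j]}=w[j]/\Tr[A_j^\beta Q^{1-\beta}]$ gives $S=Q^\beta$ and $\rho=w$. By strict convexity, this $x$ is the unique minimizer.
There, $w[j]\leq\Tr[Y_j^p]\leq\Tr[S^p]=1$ and $\Tr[Y_j^p]=e^{px[j]}$, which proves (a).

At a general $x$ we have $\dT(S,Q^\beta)\leq\norm{y}_\infty$. Hence
\begin{equation}\label{eq:close}
\dT(S^{p-1},Q^{1-\beta})\leq(1-p)\norm{y}_\infty,\qquad|\log\Tr[S^p]|\leq p\norm{y}_\infty.
\end{equation}
The first bound gives $|\log(\rho[j]/w[j])-y[j]|\leq(1-p)\norm{y}_\infty$, and (b) follows.
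Under the hypothesis of (c), part (b) yields $p\norm{y}_\infty\leq\max_j|\log(\rho[j]/w[j])|\leq2\gamma/\wmin$.
Finally, for $\beta=\alpha$ we have $(S^p/\Tr[S^p])^{1-\alpha}=\Tr[S^p]^{\alpha-1}S^{p-1}$. By \eqref{eq:close}, the error is at most $2(1-p)\norm{y}_\infty/(\alpha-1)=2p\norm{y}_\infty$.
\end{proof}

For $\beta=1$, the minimizer is $x_\star(1)=\log w$, which also satisfies (a).

\subsubsection{Progress of One Step}\label{sec:step}
\begin{lemma}\label{lem:step}
Let $\phi$ be $f_\beta$ or a function of the form \eqref{eq:phi}, with $\beta>1$ and $R\geq1$. Every step satisfies $\phi(x+z)\leq\phi(x)$ and
\[
\norm{\nabla\phi(x+z)}_1\leq\tfrac14\norm{\nabla\phi(x)}_1+250\left(\phi(x)-\phi(x+z)\right).
\]
\end{lemma}
\begin{proof}
Since $\cosh(s+t)\leq e^{|t|}\cosh s$, Lemma~\ref{lem:hess}(c) holds for $\phi$.
Let $H=\nabla^2\phi(x)$, $a=\inner{z}{Hz}$, and $b=8\inner{|g|}{z^2}$, so that $\inner{z}{Mz}=a+b$.
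On the segment from $x$ to $x+z$, the Hessian is at most $\sqrt{e}\,H$. Thus
\begin{equation}\label{eq:dec}
\phi(x)-\phi(x+z)\geq0.9(a+b)-\tfrac12\sqrt{e}\,a\geq0.075(a+b).
\end{equation}
Differentiating the stability bound gives $|D^3\phi[z,z,y]|\leq2\norm{y}_\infty D^2\phi[z,z]$ at every point. By Taylor's formula,
\[
\norm{\nabla\phi(x+z)-g-Hz}_1=\max_{\norm{y}_\infty\leq1}\int_0^1(1-s)D^3\phi(x+sz)[z,z,y]\,ds\leq\sqrt{e}\,a.
\]
The inequality $8|t|\leq1/8+128t^2$ gives
\[
\norm{g+Hz}_1\leq\norm{g+Mz}_1+8\inner{|g|}{|z|}\leq\tfrac14\norm{g}_1+16b.
\]
Hence $\norm{\nabla\phi(x+z)}_1\leq\norm{g}_1/4+16(a+b)$, and \eqref{eq:dec} finishes the proof.
\end{proof}

\subsubsection{Proximity of Consecutive Orders}\label{sec:prox}
\begin{lemma}[Proximity]\label{lem:prox}
If $1\leq\beta\leq\beta'\leq\min\{2\beta,\alpha\}$, then
\[
\norm{x_\star(\beta')-(\beta'/\beta)x_\star(\beta)}_\infty=O\left(dL(\Gamma+L)\right).
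\]
\end{lemma}

\paragraph{Roadmap.}
We write the derivative of $x_\star(\beta)/\beta$ as an integral over a threshold $\theta$ on the logarithms of the eigenvalues.
Each threshold has an integer \emph{excess rank} $k(\theta)$.
Lemma~\ref{lem:excess} bounds the integral of $k$. Lemmas~\ref{lem:split} and~\ref{lem:potential} show that a threshold contributes $O(Lk(\theta))$, up to a negligible term.

Fix $\beta\in(1,\alpha]$, and evaluate $Y_j$, $S$, $\cK$, $K$, and $H\coloneqq\nabla^2f_\beta$ at $x_\star(\beta)$.
Then $\rho=w$ and $H\one=pw$. Since $\Tr[S^p]=1$, we also have $Y_j\leq S\leq I$. Put
\[
\nu\coloneqq\left(\frac{\wmin}{4\beta^2d}\right)^2,\qquad h\coloneqq\log\frac n\nu=O(L).
\]
For $\theta\leq0$, split $Y_j=Y_j^++Y_j^-$, where $Y_j^+$ is the part of the eigendecomposition of $Y_j$ with eigenvalues above $e^\theta$.
Let $\Pi$ be the spectral projection of $S$ for the eigenvalues above $e^{\theta+h}$, and let $\Pi^\perp=I-\Pi$. Define
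\[
S^\pm\coloneqq\sum_jY_j^\pm,\qquad k(\theta)\coloneqq\rank S^+-\rank\Pi,
\]
\[
W_j\coloneqq S^{-1/2}Y_j^+S^{-1/2},\qquad X_j\coloneqq S^{1/2}\cK(Y_j^-)S^{1/2},\qquad N_{ij}\coloneqq\Tr[W_iX_j]=\Tr[Y_i^+\cK(Y_j^-)].
\]
Write $W=\sum_jW_j$ and $X=\sum_jX_j$.
The matrices $W_j$ and $X_j$ are positive semi-definite, and $W\leq I$.
Expanding $K_{ij}$ into four nonnegative terms shows that $N_{ij}+N_{ji}\leq K_{ij}$.

\begin{lemma}\label{lem:split}
We have $k(\theta)\geq0$ and $\Pi(I-W)\Pi\leq\nu\Pi$. The projection onto the range of $W$ is a sum $P_1+P_2$ of mutually orthogonal projections with
\[
\rank P_2=k(\theta),\qquad\Tr[P_1\Pi^\perp]\leq d\nu,\qquad\Tr[P_1X]\leq4d\nu\leq p\wmin/4.
\]
\end{lemma}
\begin{proof}
From $S^-\leq ne^\theta I$ we get $I-W=S^{-1/2}S^-S^{-1/2}\leq ne^\theta S^{-1}$. Hence $\Pi(I-W)\Pi\leq\nu\Pi$.
In particular, $\Pi W\Pi$ is invertible on the range of $\Pi$, so $\Pi$ maps the range of $W$ onto the range of $\Pi$.
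The kernel of this map has dimension $k(\theta)$. Let $P_2$ project onto the kernel, and let $P_1$ project onto its orthogonal complement in the range of $W$.
Then $\rank P_1=\rank\Pi$ and
\[
\Tr[P_1\Pi]=\Tr[(P_1+P_2)\Pi]\geq\Tr[W\Pi]\geq(1-\nu)\rank\Pi.
\]
This gives $\Tr[P_1\Pi^\perp]\leq d\nu$.

For $Z\geq0$ and Hermitian $U,V$, we have
\begin{equation}\label{eq:pinch}
(U+V)Z(U+V)\leq2UZU+2VZV.
\end{equation}
Therefore $I-W\leq2\nu\Pi+2\Pi^\perp$, that is, $S^-\leq2S(\nu\Pi+\Pi^\perp)$. The right-hand side commutes with $S$, so applying $\cK$ gives
\[
X\leq2(1-p)S^p(\nu\Pi+\Pi^\perp)\leq2\nu\Pi+2\Pi^\perp.
\]
Hence $\Tr[P_1X]\leq4d\nu$. The last inequality of the lemma follows from the choice of $\nu$.
\end{proof}

\begin{lemma}\label{lem:excess}
We have $\int_{-\infty}^0k(\theta)\,d\theta\leq d(\Gamma+h)$.
\end{lemma}
\begin{proof}
Let $u=x_\star(\beta)/\beta$. The logarithms of the positive eigenvalues of $Y_j$ are $\ell_{j,i}=\beta(u[j]+\log\lambda_{j,i})\leq0$.
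Choose a $u$-maximal basis $B$ with $|\det V_B|^2\geq e^{-d\Gamma}$.
The vectors of $B$ with $\ell_{j,i}>\theta$ span the range of $S^+$, since otherwise exchanging one vector would give a basis of larger weight.
Thus $\rank S^+$ is the number of these vectors, and
\[
\int_{-\infty}^0(d-\rank S^+)\,d\theta=-\sum_{(j,i)\in B}\ell_{j,i},\qquad
\int_{-\infty}^0(d-\rank\Pi)\,d\theta=dh-\log\det S.
\]
Since $S\geq\sum_{(j,i)\in B}e^{\ell_{j,i}}v_{j,i}v_{j,i}^*$, we have $\log\det S\geq\sum_{(j,i)\in B}\ell_{j,i}-d\Gamma$. Subtracting the first integral from the second proves the claim.
\end{proof}

The last step of the next proof is a robust form of a known lower bound on the positive semi-definite rank of a matrix \cite{LWW17}.

\begin{lemma}\label{lem:potential}
Let $c[j]\coloneqq\sum_i(N_{ij}-N_{ji})$. If $k(\theta)\geq1$, then $\norm{H^{-1}c}_\infty=O(Lk(\theta))$.
\end{lemma}
\begin{proof}
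Let $\psi=\pm H^{-1}c$, with the sign chosen so that $\max_j\psi[j]=\norm{\psi}_\infty$.
Let $J$ be the largest integer with $2J<\norm{\psi}_\infty$. It suffices to show $J=O(Lk(\theta))$, so assume $J\geq1$. For $a=1,\dots,J$, define
\[
C_a=\{j:\psi[j]>2a\},\qquad G_a=\{j:2a-2<\psi[j]\leq2a+2\},
\]
\[
\kappa_a=\sum_{j\in C_a,\,i\notin C_a}(N_{ij}+N_{ji}),\qquad\omega_a=\sum_{i,j\in G_a}N_{ij}.
\]

\emph{Step 1: each cut is controlled by the indices near it.}
We have $(H\psi)[j]=pw[j]\psi[j]+\sum_iK_{ij}(\psi[j]-\psi[i])$. Summing over the nonempty set $C_a$, the terms internal to $C_a$ cancel, and we obtain
\[
p\wmin+\sum_{j\in C_a,\,i\notin C_a}K_{ij}(\psi[j]-\psi[i])\leq\Big|\sum_{j\in C_a}c[j]\Big|\leq\kappa_a.
\]
Write $\kappa_a=\kappa'+\kappa''$, where $\kappa'$ collects the pairs with both indices in $G_a$. Then $\kappa'\leq\omega_a$.
Every other pair has $\psi[j]-\psi[i]\geq2$. Since $K_{ij}\geq N_{ij}+N_{ji}$, it follows that $p\wmin+2\kappa''\leq\kappa'+\kappa''$.
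Together with $\sum_{i,j}K_{ij}=1-p$, this yields
\begin{equation}\label{eq:cuts}
p\wmin\leq\omega_a\leq1,\qquad\kappa_a\leq2\omega_a.
\end{equation}

\emph{Step 2: many of the sets $G_a$ retain a constant fraction of their weight.}
Call $a\in\{2,\dots,J-1\}$ \emph{good} if $\omega_{a-1}\leq2\omega_a$ and $\omega_{a+1}\leq2\omega_a$.
Since $G_a=C_{a-1}\setminus C_{a+1}$, a good index satisfies
\begin{equation}\label{eq:good}
\sum_{i=1}^n\sum_{j\in G_a}N_{ij}\leq\omega_a+\kappa_{a-1}+\kappa_{a+1}\leq9\omega_a.
\end{equation}
Let $\ell=\lceil\log_2(\beta/\wmin)\rceil$.
From an index in $\{2,\dots,J-1\}$ that is not good, we can move to a neighbor at which $\omega$ is more than twice as large. By \eqref{eq:cuts}, fewer than $\ell$ consecutive moves are possible.
Starting from each multiple of $2\ell$ in $[2\ell,J-2\ell]$, we thus find a set $\mathcal{G}$ of at least $J/(2\ell)-2$ good indices, any two of which differ by at least $2$.
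The sets $G_a$ with $a\in\mathcal{G}$ are disjoint.

\emph{Step 3: the excess rank bounds the size of $\mathcal{G}$.}
For $a\in\mathcal{G}$, put
\[
\widehat W_a=\sum_{j\in G_a}W_j,\qquad\widehat X_a=\sum_{j\in G_a}X_j,\qquad U_a=P_2\widehat W_aP_2,\qquad U=P_2WP_2.
\]
Apply \eqref{eq:pinch} to $\widehat W_a=(P_1+P_2)\widehat W_a(P_1+P_2)$ and to $U=(I-P_1)W(I-P_1)$. This gives
\[
\widehat W_a\leq2P_1+2U_a,\qquad U\leq2W+2P_1.
\]
We have $\Tr[\widehat W_a\widehat X_a]=\omega_a$ by definition, $\Tr[W\widehat X_a]\leq9\omega_a$ by \eqref{eq:good}, and $\Tr[P_1\widehat X_a]\leq\omega_a/4$ by Lemma~\ref{lem:split} and \eqref{eq:cuts}. Hence
\[
\Tr[U_a\widehat X_a]\geq\tfrac14\omega_a>0,\qquad\Tr[U\widehat X_a]\leq\tfrac{37}2\omega_a.
\]
Taking inverses on the range of $U$, it follows that $U^{-1/2}U_aU^{-1/2}$ has an eigenvalue of at least $1/74$.
Because $\sum_{a\in\mathcal{G}}U_a\leq U$, the traces of these matrices sum to at most $\rank U\leq k(\theta)$.
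So $|\mathcal{G}|\leq74k(\theta)$, and $J\leq2\ell(74k(\theta)+2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prox}]
The gradient $\nabla f_\beta(x)$ is smooth in $(x,\beta)$ for $\beta>0$, and the Hessian is invertible for $\beta\geq1$.
By the implicit function theorem, $u(\beta)=x_\star(\beta)/\beta$ is smooth on $[1,\alpha]$. Let $\chi=\beta^2u'(\beta)$.
The distance in the lemma equals $\beta'\norm{u(\beta')-u(\beta)}_\infty$, and $\beta'\int_\beta^{\beta'}t^{-2}\,dt\leq1$.
It therefore suffices to prove $\norm{\chi}_\infty=O(dL(\Gamma+L))$ at each $\beta\in(1,\alpha]$.

Along the path of minimizers, the operator $\beta\,\frac{d}{d\beta}$ sends $p$ to $-p$ and $Y_j$ to $\chi[j]Y_j+Y_j\log Y_j$.
Applying it to the identity $\Tr[Y_jS^{p-1}]=w[j]$ gives
\[
(H\chi)[j]=-\Tr\left[(Y_j\log Y_j)S^{p-1}\right]+\sum_i\Tr\left[Y_j\cK(Y_i\log Y_i)\right]+p\Tr\left[Y_jS^{p-1}\log S\right].
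\]
Since $Y_j\leq S\leq I$, we have $Y_j\log Y_j=-\int_{-\infty}^0Y_j^-\,d\theta$ and $\log S=hI-\int_{-\infty}^0\Pi^\perp\,d\theta$. Using $H\one=pw$, we get
\begin{equation}\label{eq:layer}
\chi=h\one+\int_{-\infty}^0H^{-1}y_\theta\,d\theta,
\end{equation}
where
\begin{equation}\label{eq:ytheta}
y_\theta[j]\coloneqq\Tr[Y_j^-S^{p-1}]-\Tr[Y_j\cK(S^-)]-p\Tr[Y_jS^{p-1}\Pi^\perp].
\end{equation}
Substitute $S^{p-1}=pS^{p-1}+\cK(S)$ in the first term. This shows that $y_\theta=ps+c$, with $c$ as in Lemma~\ref{lem:potential} and
\[
s[j]\coloneqq\Tr[Y_j^-S^{p-1}\Pi]-\Tr[Y_j^+S^{p-1}\Pi^\perp].
\]

\emph{Thresholds with $k(\theta)\geq1$.}
Both terms of $s[j]$ lie in $[0,w[j]]$, so $\norm{H^{-1}ps}_\infty\leq1$ by Lemma~\ref{lem:max}.
By Lemmas~\ref{lem:potential} and~\ref{lem:excess}, these thresholds contribute $O(Ld(\Gamma+h))$ to \eqref{eq:layer}.

\emph{Thresholds with $k(\theta)=0$.}
Now $W\leq P_1$, so Lemma~\ref{lem:split} gives
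\[
\norm{c}_1\leq2\Tr[WX]\leq8d\nu,\qquad
\norm{s}_1\leq\Tr[(I-W)S^p\Pi]+\Tr[WS^p\Pi^\perp]\leq2d\nu.
\]
Thus $\norm{y_\theta}_1\leq10d\nu$.
We also need decay as $\theta\to-\infty$. By \eqref{eq:basic} and $S^-\leq e^{\theta+h}I$, we have $\Tr[S^-S^{p-1}]\leq de^{p(\theta+h)}$. So \eqref{eq:ytheta} gives
\[
\norm{y_\theta}_1\leq(2-p)\Tr[S^-S^{p-1}]+p\Tr[S^p\Pi^\perp]\leq2de^{p(\theta+h)}.
\]
Use the first bound on $[-h,0]$ and the geometric mean of the two bounds on $(-\infty,-h)$. By Lemma~\ref{lem:max}, these thresholds contribute at most
\[
\frac{\beta}{\wmin}\left(10d\nu h+2\beta d\sqrt{20\nu}\right)\leq h+3
\]
to \eqref{eq:layer}. Since $h=O(L)$, the bound on $\chi$ follows.
\end{proof}

\subsubsection{Number of Iterations per Order}\label{sec:stage}
Call the matrix $M$ of Definition~\ref{def:step} \emph{well-scaled} if its row sums are at least $e^{-O(L)}$ and its trace is at most $e^{O(L)}$.

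\begin{lemma}\label{lem:stage}
Phase 1 spends $O(L^3\min\{\beta,d(\Gamma+L)\})$ iterations on the order $\beta$, and $M$ is well-scaled in each of them.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:min}(c), the point produced for the preceding order is within $10^{-3}$ of the minimizer of that order. Lemma~\ref{lem:min}(a) and Lemma~\ref{lem:prox} then give $\bar x\leq\one/500$ and
\[
R_\star\coloneqq\max\{1,\norm{\bar x-x_\star(\beta)}_\infty\}=O\left(L\min\{\beta,d(\Gamma+L)\}\right).
\]
In particular, $R_\star\leq e^{O(L)}$.
We show that a trial with $R\leq2R_\star$ ends after $O(RL^2)$ steps, and that a trial with $R\geq R_\star$ is the last one. Summing over $R=1,2,4,\dots$ then proves the iteration bound.

Let $R\leq2R_\star$. By Lemma~\ref{lem:hess}(a), $\norm{\nabla\phi(\bar x)}_1=\norm{\nabla f_\beta(\bar x)}_1\leq3n$. By convexity,
\[
\Delta\coloneqq\phi(\bar x)-\min f_\beta\leq3nR_\star+n\mu\leq e^{O(L)}.
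\]
On the set $\{\phi\leq\phi(\bar x)\}$, the regularizer in \eqref{eq:phi} is at most $\Delta$. This set therefore lies in the $\ell_\infty$-ball of radius $R\log(2\Delta/\mu)=O(RL)$ around $\bar x$.
It contains the minimizer of $\phi$ and, by Lemma~\ref{lem:step}, all iterates. So each iterate satisfies $\phi(x)-\min\phi\leq O(RL)\norm{\nabla\phi(x)}_1$.
Consider the potential
\[
\Psi(x)=\norm{\nabla\phi(x)}_1+250\left(\phi(x)-\min\phi\right).
\]
By Lemma~\ref{lem:step}, a step decreases $\Psi$ by at least $\frac34\norm{\nabla\phi(x)}_1\geq\Psi(x)/O(RL)$.
Since $\Psi(\bar x)\leq e^{O(L)}$ and $\mu/R\geq e^{-O(L)}$, the trial ends after $O(RL^2)$ steps.

During the trial, the row sums of $M$ are at least $\mu/R^2$. The first and second derivatives of the regularizer are at most $\Delta$ in magnitude, and $\norm{\nabla\phi(x)}_1\leq\Psi(\bar x)$. Hence $\norm{\rho}_1$ and $\Tr M$ are at most $e^{O(L)}$, so $M$ is well-scaled.

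Now let $R\geq R_\star$, let $x$ be the final point of the trial, and let $y=x-x_\star(\beta)$.
Suppose that $y[j]=\norm{y}_\infty$ for some $j$; the case $y[j]=-\norm{y}_\infty$ is symmetric.
By Lemma~\ref{lem:min}(b), $\nabla f_\beta(x)[j]\geq0$. The stopping condition then forces $\sinh((x[j]-\bar x[j])/R)\leq1$, so $x[j]-\bar x[j]\leq R$.
It follows that $\norm{y}_\infty\leq2R$ and $\norm{x-\bar x}_\infty\leq3R$. Consequently,
\[
\norm{\nabla f_\beta(x)}_1\leq\frac{\mu}{R}(1+n\sinh3)\leq12n\mu=\tau.\qedhere
\]
\end{proof}

\subsubsection{Cost of One Step}\label{sec:cost}
\begin{lemma}\label{lem:solve}
Suppose the eigendecompositions of the $A_j$ and the powers $A_j^\beta$ are stored. Let $\phi$ be as in Lemma~\ref{lem:step}. If $M$ is well-scaled, a step for $\phi$ can be computed in expected time $\Ot(nd^2+d^3)$.
\end{lemma}
The proof is in Appendix~\ref{app:solve}.

\subsubsection{Proof of the Main Theorem}\label{sec:proof}
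\begin{proof}[Proof of Theorem~\ref{thm:main}]
Phase 1 visits $\lceil\log_2\alpha\rceil$ orders, whose sum is at most $3\alpha$. By Lemma~\ref{lem:stage}, it takes fewer than $T_0$ iterations for some $T_0$ of the stated size. It ends with $\norm{\nabla f_\alpha(x)}_1\leq\tau$.

Consider a step of Phase 2 from a point with $\gamma=\norm{\nabla f_\alpha(x)}_1\leq\tau$.
By Lemma~\ref{lem:min}(c), $\norm{x-x_\star(\alpha)}_\infty\leq10^{-3}$, so convexity gives $f_\alpha(x)-\min f_\alpha\leq\gamma/1000$.
By Lemma~\ref{lem:step}, the next gradient has $\ell_1$-norm at most $\gamma/4+\gamma/4=\gamma/2$.
Thus every step of Phase 2 halves the gradient. For $T\geq T_0$, Lemma~\ref{lem:min}(c) yields
\[
F(Q_{T+1})-F(Q_\star)\leq\mathrm{err}(Q_{T+1})\leq\frac{4\tau}{\wmin}2^{-(T-T_0)}\leq2^{-(T-T_0)}.
\]

The eigendecompositions and all powers $A_j^\beta$ take $O(nd^3\log(2\alpha))$ time. There are $O(L^2)$ trials, and the tests that end them take $\Ot(nd^2+d^3)$ time in total.
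In Phase 2 we have $w/2\leq\rho\leq2w$, so $M$ is well-scaled there too. Lemma~\ref{lem:solve} therefore bounds the cost of every iteration.
\end{proof}

\section{Application to the Total Time Complexity}\label{sec:total}
Phase 2 can start from any point with $\norm{\nabla f_\alpha(x)}_1\leq\tau$.
In Section~\ref{sec:cpm}, we find such a point by a cutting-plane method, as has been done for Forster transforms (see \cite{JLT25}). This removes $\Gamma$ when $n$ is small.
Section~\ref{sec:compare} compares the outcome with \cite{CTL25}.

\subsection{A Cutting-Plane Warm Start}\label{sec:cpm}
\begin{lemma}[{\cite[Theorem 42]{LSW15}}]\label{lem:cpm}
Let $f$ be a differentiable convex function on $\mathbb{R}^n$ with a minimizer in a given cube $\Omega$, and let $\eta\in(0,1/2)$.
A point $x$ with $f(x)-\min f\leq\eta(\max_\Omega f-\min f)$ can be computed using, in expectation, $O(n\log(n/\eta))$ evaluations of $f$ and $\nabla f$ and $O(n^3\log^{O(1)}(n/\eta))$ further time.
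\end{lemma}

\begin{theorem}\label{thm:total}
For every $\alpha>1$ and $\epsilon\in(0,1)$, a state $Q$ with $F(Q)-F(Q_\star)\leq\mathrm{err}(Q)\leq\epsilon$ can be computed in expected time
\[
\Ot\left(nd^3+\min\left\{\alpha(nd^2+d^3),\ \Gamma nd^3,\ n^2d^2+n^3\right\}+(nd^2+d^3)\log(1/\epsilon)\right).
\]
\end{theorem}
\begin{proof}
The cube $[-\alpha L,0]^n$ contains $x_\star(\alpha)$ by Lemma~\ref{lem:min}(a). On this cube, $\norm{\nabla f_\alpha}_1\leq n+1$ by Lemma~\ref{lem:hess}(a), so $f_\alpha$ varies by at most $e^{O(L)}$.
Lemma~\ref{lem:cpm} thus gives a point $x$ with $f_\alpha(x)-\min f_\alpha\leq\tau^2/32$ in expected time $\Ot(nd^3+n^2d^2+n^3)$.

Let $\gamma=\norm{\nabla f_\alpha(x)}_1$, let $z$ be the vector of signs of $\nabla f_\alpha(x)$, and let $t=\gamma/(8+8\gamma)$.
By Lemma~\ref{lem:hess}(b), $\inner{z}{\nabla^2f_\alpha(x)z}\leq2\norm{\rho}_1\leq2(1+\gamma)$. By Lemma~\ref{lem:hess}(c),
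\[
\frac{\tau^2}{32}\geq f_\alpha(x)-f_\alpha(x-tz)\geq t\gamma-e^{1/4}t^2(1+\gamma)\geq\frac{\gamma^2}{16(1+\gamma)}.
\]
Hence $\gamma\leq\tau$.

Run this method and Phase 1 side by side, and start Phase 2 from whichever finishes first.
The first term of the minimum comes from Theorem~\ref{thm:main} and the third from the cutting-plane method.
For the second term, Phase 1 takes $\Ot((1+\Gamma)nd^3)$ time if $n\geq d$, and the cutting-plane method takes $\Ot(nd^3)$ time if $n<d$.
\end{proof}

\subsection{Comparison with Existing Work}\label{sec:compare}
Ignoring the dependence on the initial point, the guarantee of \cite{CTL25} gives a running time of
\[
O\left(nd^3+\alpha(nd^2+d^3)\log(1/\epsilon)\right).
\]
Theorem~\ref{thm:total} is never worse by more than a polynomial in $L$.
On every instance, it replaces the factor $\alpha$ in front of $\log(1/\epsilon)$ by a polylogarithmic one, and it bounds the remaining time by a polynomial in $n$, $d$, and $L$.

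For $\epsilon\geq e^{-O(L)}$, the total is $\Ot(nd^3)$ for all states if $n\leq d$.
By Lemma~\ref{lem:Gamma}, the same holds for every $n$ if the eigenvectors have polylogarithmic bit length, and with high probability if they carry Gaussian noise of inverse-polynomial size.
We do not know whether $\Ot(nd^3)$ time suffices for all instances with $n>d$.
As in \cite{CTL25}, the bounds assume exact arithmetic, and we have not analyzed rounding errors.

\appendix
\section{Proof of Lemma~\ref{lem:Gamma}}\label{app:Gamma}
In case (a), every $V_B$ is unitary.
In case (b), the integer vectors of a basis have a nonzero Gaussian integer as their determinant, and each has squared norm at most $2d\cdot4^b$. Normalizing them gives $|\det V_B|^2\geq(2d\cdot4^b)^{-d}$.

For (c), call a set $B$ of $d$ pairs a \emph{prefix set} if $(j,i)\in B$ and $i>1$ imply $(j,i-1)\in B$. There are at most $n^d$ prefix sets.
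For every $u$, some prefix set consists of $d$ pairs with the largest values of $u[j]+\log\lambda_{j,i}$. If this set is a basis, it is $u$-maximal.
So it suffices to bound $|\det V_B|$ from below for all prefix sets.

Let $\widetilde V_B$ have the columns $a_{j,i}+\sigma\xi_{j,i}$ for $(j,i)\in B$.
The number $|\det\widetilde V_B|$ is the product of the distances from each column to the span of the preceding ones.
A standard complex Gaussian has density at most $1/\pi$. Hence, given the preceding columns, each distance is at most $t$ with probability at most $t^2/\sigma^2$, and its reciprocal has mean at most $2/\sigma$.
It follows that $\mathbb{E}|\det\widetilde V_B|^{-1}\leq(2/\sigma)^d$.
Also, the squared norms of all the perturbed vectors have expected sum at most $2nd^2$.

By Markov's inequality, with probability at least $1-\delta$, all these squared norms are at most $4nd^2/\delta$, and $|\det\widetilde V_B|^{-1}\leq(2/\delta)(2n/\sigma)^d$ for all prefix sets.
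For a prefix set, $\widetilde V_B$ equals $V_B$ times a triangular matrix whose diagonal entries are bounded by the column norms of $\widetilde V_B$. Therefore
\[
|\det V_B|^{-2}\leq(2/\delta)^2(2n/\sigma)^{2d}(4nd^2/\delta)^d,
\]
which proves (c).\qed

\section{Proof of Lemma~\ref{lem:solve}}\label{app:solve}
We sketch the states, sparsify the resulting matrix, and use it as a preconditioner for $Mz=-g$.
Write $U\approx_cV$ if $V/c\leq U\leq cV$, and let $\norm{z}_U^2=\inner{z}{Uz}$.

A dominant matrix $Z$ corresponds to a connected graph on $\{0,1,\dots,n\}$, with weight $-Z_{ij}$ on the edge $\{i,j\}$ and weight $(Z\one)[j]$ on the edge $\{0,j\}$. The matrix $Z$ is the Laplacian of this graph with row and column $0$ deleted.
The effective resistance between $i$ and $j$ is $\norm{e_i-e_j}_{Z^{-1}}^2$, where $e_1,\dots,e_n$ is the standard basis and $e_0=0$.
We use three known results.

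\begin{lemma}\label{lem:graph}
Let $Z$ be dominant, with a graph of $m$ edges, and let $\delta\in(0,1/2)$.
\begin{enumerate}
\item[(a)] \emph{\cite{ST14}} Given $y$ and $\zeta\in(0,1/2)$, one can find $z$ with $\norm{z-Z^{-1}y}_Z\leq\zeta\norm{Z^{-1}y}_Z$ in expected time $O(m\log^{O(1)}(2n)\log(1/\zeta))$.
\item[(b)] \emph{\cite[Theorem 2]{SS11}} Let $r$ be the ratio of the largest edge weight to the smallest. In expected time $O(m\log^{O(1)}(nr/\delta))$, one can find $\zeta_0,\dots,\zeta_n\in\mathbb{R}^{O(\log(n/\delta))}$ such that, with probability at least $1-\delta$, every $\norm{\zeta_i-\zeta_j}_2^2$ is within a factor $2$ of the effective resistance between $i$ and $j$.
\item[(c)] \emph{\cite[Theorem 1 and Corollary 6]{SS11}} Suppose the effective resistances are estimated within a factor $8$. Draw $q$ edges independently, with probabilities proportional to weight times estimate, and divide the weight of each drawn edge by $q$ times its probability. For a suitable $q=O(n\log(n/\delta))$, the resulting matrix $Z'$ satisfies $Z'\approx_2Z$ with probability at least $1-\delta$.
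\end{enumerate}
\end{lemma}
In \cite{SS11}, parts (b) and (c) are stated for particular failure probabilities. The versions above are the standard ones, obtained by enlarging the Johnson-Lindenstrauss dimension in (b) and by using the matrix Chernoff bound \cite{Tro12} in (c).

\paragraph{Products with $M$.}
Form $S$ and its eigendecomposition $S=U\Diag(s)U^*$.
Then $U^*\cK(X)U$ is the entry-wise product of $U^*XU$ with the matrix $\Omega$ of divided differences of $t\mapsto-t^{p-1}$ at the eigenvalues of $S$.
Since $(Kz)[i]=\Tr[Y_i\cK(\sum_jz[j]Y_j)]$, the gradient, the row sums $M\one$, and any product $Mz$ can each be computed in $O(nd^2+d^3)$ time.

\paragraph{Sketching the states.}
The stored eigendecompositions give factorizations $Y_j=C_jC_j^*$.
Let $\widetilde Y_j$ be the average of $r$ matrices $C_j\xi\xi^*C_j^*$, using a fresh standard complex Gaussian vector $\xi$ for each term and each $j$.
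For a fixed $X\geq0$, the trace $\Tr[\widetilde Y_jX]$ is a combination of independent exponential variables of mean one. The coefficients are nonnegative, sum to $\Tr[Y_jX]$, and are at most $\Tr[Y_jX]/r$.
By Bernstein's inequality, this trace has relative error at most $0.1$ with probability at least $1-2e^{-cr}$, for an absolute $c>0$.

For $i\neq j$, apply this first to $\widetilde Y_i$ with $X=\cK(Y_j)$, and then to $\widetilde Y_j$ with $X=\cK(\widetilde Y_i)$.
For a suitable $r=O(L)$, with probability at least $0.9$,
\[
\widetilde K_{ij}\coloneqq\Tr[\widetilde Y_i\cK(\widetilde Y_j)]\in[0.81K_{ij},\,1.21K_{ij}]\qquad\text{for all }i\neq j.
\]
Let $\widetilde M$ have off-diagonal entries $-\widetilde K_{ij}$ and the same row sums as $M$. Comparing edge weights gives $\widetilde M\approx_{5/4}M$.
The matrices $a_j=U^*\widetilde Y_jU$, and their entry-wise products $b_j$ with $\Omega$, take $O(rd^2)$ time each. They satisfy $\widetilde K_{ij}=\Tr[a_ib_j]$.

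\paragraph{Sampling edges.}
Given $\zeta_0,\dots,\zeta_n\in\mathbb{R}^{O(L)}$, we have, for $i,j\geq1$,
\[
\widetilde K_{ij}\norm{\zeta_i-\zeta_j}_2^2
=\left\langle a_i\otimes\left(\norm{\zeta_i}_2^2,\,-2\zeta_i,\,1\right),\ b_j\otimes\left(1,\,\zeta_j,\,\norm{\zeta_j}_2^2\right)\right\rangle.
\]
These numbers are nonnegative, vanish for $i=j$, and are inner products in dimension $O(Ld^2)$.
Store the prefix sums over $j$ of the right-hand vectors. Any partial row sum then takes $O(Ld^2)$ time.
After computing the $n$ row sums, we can draw a pair with probability proportional to its number in $\Ot(d^2)$ time: draw $i$ according to the row sums, and then draw $j$ by binary search.
The $n$ edges at vertex $0$ are listed explicitly. So $O(nL)$ edges can be drawn, with probabilities proportional to weight times $\norm{\zeta_i-\zeta_j}_2^2$, in total time $\Ot(nd^2)$.

\paragraph{Building the preconditioner.}
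We obtain the resistance estimates from a chain of shifted matrices, following \cite{LMP13,KLMMS14}.
Start with $\lambda=e^{O(L)}$ large enough that $\widetilde M\leq\lambda I$, and with $Z=\lambda I$. Then $Z\approx_2\widetilde M+\lambda I$.

Whenever $Z\approx_2\widetilde M+\lambda I$, we also have $Z\approx_4\widetilde M+(\lambda/2)I$.
So Lemma~\ref{lem:graph}(b), applied to $Z$, estimates the resistances of $\widetilde M+(\lambda/2)I$ within a factor $8$.
Lemma~\ref{lem:graph}(c) and the sampler then give a new matrix $Z\approx_2\widetilde M+(\lambda/2)I$ with $O(nL)$ edges.
Each draw contributes a weight inversely proportional to the estimated resistance of its edge. Since $M$ is well-scaled, all resistances lie between $e^{-O(L)}$ and $e^{O(L)}$. The edge weights of the new matrix therefore have ratio at most $e^{O(L)}$, so the next use of Lemma~\ref{lem:graph}(b) takes $\Ot(n)$ time.

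After $O(L)$ halvings, $\lambda$ is below every row sum of $M$. Then $\widetilde M+\lambda I\approx_2\widetilde M$, and hence $Z\approx_5M$.
With $\delta$ a small multiple of $1/L$, the whole chain succeeds with probability at least $0.9$ and takes $\Ot(nd^2)$ time.

\paragraph{Solving the system.}
Let $z^\circ=-M^{-1}g$. Starting from $z=0$, repeat $z\leftarrow z-\frac15Z^{-1}(Mz+g)$, applying $Z^{-1}$ by Lemma~\ref{lem:graph}(a) with relative error $1/50$.
The eigenvalues of $\frac15Z^{-1}M$ lie in $[1/25,1]$, so each repetition multiplies $\norm{z-z^\circ}_Z$ by at most $24/25+1/50=49/50$.
For any constant $C$, after $O(L)$ repetitions we thus have $\norm{z-z^\circ}_M\leq\eta\norm{z^\circ}_M$ with $\eta=e^{-CL}$.
The eigenvalues of $M$ lie between $e^{-O(L)}$ and $e^{O(L)}$, and $\norm{z^\circ}_\infty\leq1/8$. Hence
\[
\norm{z}_\infty\leq\tfrac18+\eta e^{O(L)},\qquad
\norm{Mz+g}_1\leq\eta e^{O(L)}\norm{g}_1,\qquad
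-\inner{g}{z}\geq\frac{1-\eta}{(1+\eta)^2}\inner{z}{Mz}.
\]
For $C$ large enough, $z$ satisfies Definition~\ref{def:step}.

By Markov's inequality, the procedure succeeds with probability at least $1/2$ within a time limit of $\Ot(nd^2+d^3)$.
The conditions of Definition~\ref{def:step} can be checked with one product $Mz$. Repeating the procedure until they hold proves the lemma.\qed

\end{document}
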